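# Learning Multiplicity Automata with Fewer Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beimel, Bergadano, Bshouty, Kushilevitz, and Varricchio learn a multiplicity automaton of size $r$ with $r$ equivalence queries and $O((|\Sigma|+\log m)r^2)$ membership queries, where $m$ bounds the length of the counterexamples. For functions on $\Sigma^n$ of width $w$, they use $O((|\Sigma|+\log n)rw)$ membership queries. We improve both bounds, over every field, by deterministic polynomial-time algorithms that ask at most $r$ equivalence queries.

—For functions on $\Sigma^*$ over a fixed alphabet, $O(r^2\log m/\log\log m)$ membership queries suffice.

—For functions on $\Sigma^n$, $O(|\Sigma|rw+r\log n)$ membership queries suffice.

The second result determines the query complexity of width-$w$ functions to be $\Theta(|\Sigma|nw^2)$ whenever $4\lceil\log_{|\Sigma|}w\rceil\le n\le 2^{|\Sigma|w}$. Its main ingredient is a search that finds new states in a counterexample at an amortized cost of $O(w+\log n)$ queries each, where binary search uses $O(w\log n)$.

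Additional Key Words and Phrases: Counterexample analysis, exact learning, multiplicity automata, query complexity

## 1. *Introduction*

Once a class is known to be learnable in the exact model of Angluin [1988], the next question is how many queries it requires. A learner of automata spends its membership queries on two tasks. It determines the transitions among the states it already has, and it searches counterexamples for states it lacks. For multiplicity automata, the first task costs no more than the size of the transition table, up to a constant factor. This work concerns the second task.

1.1. MULTIPLICITY AUTOMATA. Angluin [1987] showed how to learn deterministic automata, and Rivest and Schapire [1993] used binary search to analyze a counterexample of length $m$ with $O(\log m)$ queries. Bergadano and Varricchio [1996] and Ohnishi et al. [1994] extended learnability to multiplicity automata.

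Beimel et al. [2000, Theorem 3.3] brought binary search to this setting. Their algorithm asks $r$ equivalence queries and $O((|\Sigma|+\log m)r^2)$ membership queries. It runs in time $O(|\Sigma|r\,\mathrm M(r)+mr^3)$, where $\mathrm M(r)$ is the cost of multiplying $r\times r$ matrices. Their applications concern functions on $\Sigma^n$, for which they refine the count to $O((|\Sigma|+\log n)rw)$ membership queries [Beimel et al. 2000, Corollary 3.4]. Here $w$, their $r_{\max}$, is the size of the largest layer of the minimal automaton.

In both bounds the logarithm multiplies a quadratic term. The reason is that a prefix leads the hypothesis to a linear combination of states, so each step of the search reads a whole vector.

Bisht et al. [2006] improved the arithmetic complexity and obtained a tight bound on the number of equivalence queries. They determined the number of membership queries up to a logarithmic factor. Later treatments, such as Kaznatcheev and Panangaden [2021], retain the binary search. To our knowledge, the two membership query bounds above are the best published ones.

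1.2. OUR RESULTS.

1.2.1. *Results on $\Sigma^*$.* For every $k\ge1$, we learn with at most $r/k+2$ equivalence queries and
$$O\Big(\Big(|\Sigma|^k+\frac{\log m}{k}\Big)r^2\Big)$$
membership queries, in time $O((|\Sigma|^k+m/k)r^3)$ (Theorem 3.3). For a fixed alphabet, a suitable $k$ saves a factor of order $\log\log m$ in membership queries. The learner need not know $m$ for this (Corollary 3.4).

1.2.2. *Results on $\Sigma^n$.* We learn with at most $r$ equivalence queries and
$$(|\Sigma|+23)\,rw+6r\log n$$
membership queries (Theorem 3.9). The logarithm is thus paid once per state, as it is for deterministic automata.

1.2.3. *Techniques.* The first algorithm looks $k$ letters ahead from the known states. This idea comes from conformance testing [Vasilevskii 1973; Chow 1978], and Claim 3.2 is a linear version of the argument used there. Trade-offs that save equivalence queries at the price of more membership queries are known [Balcázar et al. 1994; Bisht et al. 2006], and Kruger et al. [2023] study a learner with bounded lookahead. We interleave the lookahead with the halving of a counterexample, so that one search yields $k$ states and membership queries are saved too. The halving itself resembles that of Vaandrager et al. [2022].

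The second algorithm replaces binary search by a search that keeps its earlier answers and combines them linearly, so that a comparison costs one query. Progress is measured by the ranks of products of consecutive transition matrices, a viewpoint suggested by persistence barcodes [Zomorodian and Carlsson 2005]. The search either finds a missing state or exhibits two disjoint intervals that each contain one. The second outcome is paid for by the extra state.

1.2.4. *Negative Results.* A standard adversary argument shows that our total number of queries on $\Sigma^n$ is optimal in the range given in the abstract. On $\Sigma^*$ we narrow the gap to the known quadratic lower bounds [Bisht et al. 2006; Marušić and Worrell 2015], but we do not close it.

1.3. ORGANIZATION. Section 2 fixes notation. Section 3 contains the two algorithms. Section 4 gives applications, and Section 5 gives the lower bound.

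## 2. *Background*

2.1. MULTIPLICITY AUTOMATA. Fix a field $\mathcal K$ and an alphabet $\Sigma$ with $|\Sigma|\ge2$. The empty string is $\epsilon$, and logarithms are to base 2 unless indicated. We write $[M]_x$ for row $x$ of a matrix $M$, and $c[x]$ for coordinate $x$ of a vector $c$.

A multiplicity automaton of size $\ell$ has an $\ell\times\ell$ matrix $A_\sigma$ for each $\sigma\in\Sigma$ and a vector $\gamma\in\mathcal K^\ell$. For $z=z_1\cdots z_n$, put $A(z)=A_{z_1}\cdots A_{z_n}$. The automaton computes $z\mapsto[A(z)]_1\gamma$.

The *Hankel matrix* $F$ of $f:\Sigma^*\to\mathcal K$ has the entry $f(uv)$ in row $u$ and column $v$. Its submatrix with rows $U$ and columns $V$ is denoted $F(U,V)$. We write $Uz$ for $\{uz:u\in U\}$, indexed by $U$.

THEOREM 2.1 [CARLYLE AND PAZ 1971; FLIESS 1974]. *For $f\not\equiv0$, the minimum size of a multiplicity automaton computing $f$ equals $\operatorname{rank}(F)$.*

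Throughout, $f\not\equiv0$ is the target and $r=\operatorname{rank}(F)$. A *frame* of size $\ell$ is a pair $(X,Y)$ of sets of $\ell$ strings such that $H=F(X,Y)$ is invertible. Necessarily $\ell\le r$. Given a frame, define
$$S(u,v)=f(uv)-F(u,Y)\,H^{-1}F(X,v).$$

LEMMA 2.2. *If $S(u,v)\ne0$, then $(X\cup\{u\},Y\cup\{v\})$ is a frame of size $\ell+1$. If $u\in X$, then $S(u,v)=0$.*

PROOF. Bordering $H$ with row $u$ and column $v$ gives a matrix of determinant $\det(H)\,S(u,v)$. A repeated row or column makes this determinant zero. □

We call this extension *adding the pair* $(u,v)$.

2.2. THE LEARNING MODEL. A *membership query* on $z$ returns $f(z)$. An *equivalence query* on a hypothesis $h$ returns YES if $h\equiv f$. Otherwise it returns an arbitrary $z$ with $h(z)\ne f(z)$. All our hypotheses are multiplicity automata of size at most $r$.

We let $m\ge2$ bound the lengths of the counterexamples. Answers are stored for reuse. In time bounds, a field operation or an oracle call costs one unit.

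## 3. *The Algorithms*

The first algorithm maintains a frame with $\epsilon\in X\cap Y$. The frame defines matrices
$$A_\sigma=F(X\sigma,Y)H^{-1},\qquad P(z)=A(z)H.$$
We regard $P(z)$ as a prediction of $F(Xz,Y)$. The hypothesis is $h(z)=P(z)_{\epsilon,\epsilon}$, an automaton with initial state $\epsilon$ and $\gamma=F(X,\epsilon)$. A triple $(x,z,y)\in X\times\Sigma^*\times Y$ is *wrong* if $f(xzy)\ne P(z)_{x,y}$.

Fix an integer $k\ge1$. The frame is *$k$-closed* if $S(x\sigma,vy)=0$ for all $x\in X$, $\sigma\in\Sigma$, $y\in Y$ and $|v|<k$. Equivalently, $F(X\sigma v,Y)=A_\sigma F(Xv,Y)$ whenever $|v|<k$. By induction on $|z|$, a $k$-closed frame satisfies
$$P(z)=F(Xz,Y)\qquad\text{for } |z|\le k. \tag{1}$$
To *close* a frame, we add pairs $(x\sigma,vy)$ that violate the definition, one at a time, until none remains.

The algorithm is as follows.

1. If $f(\epsilon)\ne0$, set $X=Y=\{\epsilon\}$. Otherwise, obtain $z$ with $f(z)\ne0$ by an equivalence query on the zero function, and set $X=Y=\{\epsilon,z\}$; then $\det H=-f(z)^2\neq0$. (This initialization is from Beimel et al. [2000].) Close the frame.

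2. Ask an equivalence query on $h$, and halt on YES. Given a counterexample $z$, make $(\epsilon,z,\epsilon)$ the current triple.

3. Let $(x,z,y)$ be the current triple, and write $z=uv$ with $|u|=\lceil|z|/2\rceil$. Its *halves* are the triples $(x,u,y')$ for $y'\in Y$ and $(x',v,y)$ for $x'\in X$. Test them all by membership queries. If one is wrong, make it current and repeat Step (3).

4. Otherwise, add the pair $(xu,vy)$ and close the frame. Test the halves of $(x,z,y)$ with respect to the new frame. If one is wrong, make it current and go to Step (3). If none is, go to Step (2).

The first claim shows that Step (4) may add its pair. The second shows that a wrong triple can only be corrected by adding at least $k$ pairs.

CLAIM 3.1. *If no half of $(x,uv,y)$ is wrong, then $f(xuvy)-P(uv)_{x,y}=S(xu,vy)$.*

PROOF. By assumption, $F(xu,Y)$ is row $x$ of $A(u)H$, and $F(X,vy)$ is column $y$ of $A(v)H$. Hence $F(xu,Y)H^{-1}F(X,vy)$ is the $(x,y)$ entry of $A(u)A(v)H=P(uv)$. □

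CLAIM 3.2. *Let $(X,Y)$ and $(X',Y')$ be $k$-closed frames of sizes $\ell$ and $\ell'$, with $X\subseteq X'$ and $Y\subseteq Y'$. If some triple is wrong for the first frame but not for the second, then $\ell'\ge\ell+k$.*

PROOF. Primes denote the objects of the second frame. Let $E$ be the $\ell\times\ell'$ matrix that selects the rows in $X$, and let $Q=F(X',Y)H^{-1}$. The $X\times Y$ submatrix of $P'(z)$ is $EA'(z)QH$. Applying (1) to both frames gives
$$EA'(z)Q=A(z) \tag{2}$$
for $|z|\le k$. Suppose that $\ell'<\ell+k$. We show that (2) holds for every $z$. The two frames then make the same predictions on $X\times\Sigma^*\times Y$, contrary to the assumption.

Let $U_i\subseteq\mathcal K^{\ell'}$ be spanned by the rows of all $EA'(z)$ with $|z|\le i$. Then $\dim U_0=\ell$ and $U_{i+1}=U_i+\sum_\sigma U_iA'_\sigma$. Since $\ell'<\ell+k$, one of the $k$ inclusions $U_0\subseteq\cdots\subseteq U_k$ is an equality, and the chain is constant from that point on. So $U_{k-1}$ contains the rows of $EA'(z)$ for every $z$.

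For $|z|<k$, two uses of (2) give $EA'(z)A'_\sigma Q=A(z\sigma)=EA'(z)QA_\sigma$. By linearity, $\xi A'_\sigma Q=\xi QA_\sigma$ for all $\xi\in U_{k-1}$. Therefore
$$EA'(z\sigma)Q=EA'(z)Q\,A_\sigma$$
for every $z$ and $\sigma$, and (2) follows by induction on $|z|$. □

THEOREM 3.3. *Let $f:\Sigma^*\to\mathcal K$ have Hankel rank $r$, and let $k\ge1$. The algorithm learns $f$ in time $O((|\Sigma|^k+m/k)r^3)$. It asks at most $\min\{r,\ r/k+2\}$ equivalence queries and at most*
$$2\Big(|\Sigma|^k+\frac{\lceil\log m\rceil}{k}\Big)r^2$$
*membership queries.*

PROOF. Whenever Step (3) begins, the frame is $k$-closed and the current triple is wrong. By (1), its middle string has length at least 2. If Step (4) is reached, Claim 3.1 gives $S(xu,vy)\ne0$, so the pair can be added.

Call an execution of Step (3), together with Step (4) if it follows, a *pass*. After $i$ passes the middle string has length at most $\lceil m/2^i\rceil$. A counterexample therefore takes at most $\lceil\log m\rceil$ passes.

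Consider the last of these passes. In the new frame no half is wrong, and $xu\in X$. By Claim 3.1 and Lemma 2.2, the current triple is no longer wrong. By Claim 3.2, this pass added at least $k$ pairs.

Let $\ell_0\in\{1,2\}$ be the size of the initial frame. At most $(r-\ell_0)/k$ counterexamples are received in Step (2), so the algorithm halts with the answer YES. The number of equivalence queries is at most $\ell_0+(r-\ell_0)/k\le\min\{r,r/k+2\}$.

The membership queries used to close frames and build hypotheses have the form $xzy$, with $|z|\le k$ and $x,y$ in the final frame. There are at most $2|\Sigma|^kr^2$ of these. Each pass asks at most $2r$ further queries, and there are at most $(r/k)\lceil\log m\rceil$ passes.

For the running time, we maintain $H^{-1}$, the matrices $A_\sigma$, and the $O(|\Sigma|^k)$ products $F(X\sigma,Y)H^{-1}F(Xv,Y)$ with $|v|<k$. When a pair is added, the new $H^{-1}$ is the old one, padded with zeros, plus a matrix of rank one. Each product thus needs one new row, one new column and a rank-one correction, which takes time $O(r^2)$. All updates and closure tests together cost $O(|\Sigma|^kr^3)$.

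A pass needs one row of $P(u)$ and one column of $P(v)$, for at most two frames. Vector-matrix products give these in time $O(|z|r^2)$. The lengths $|z|$ sum to $O(m)$ per counterexample, so all passes cost $O(mr^3/k)$. □

COROLLARY 3.4. *Let $\kappa(m)=\max\{1,\frac12\log_{|\Sigma|}\log m\}$. Without knowing $r$ or $m$, one can learn $f$ in time $O((|\Sigma|+m/\kappa(m))r^3)$, with at most $r$ equivalence queries and*
$$O\Big(\Big(|\Sigma|+\frac{\log m}{\kappa(m)}\Big)r^2\Big)$$
*membership queries. For a fixed alphabet and $m\geq 4$, the last bound is $O(r^2\log m/\log\log m)$.*

PROOF. Use $k=\lfloor\kappa(m')\rfloor$, where $m'$ is the maximum of 2 and the lengths of the counterexamples seen so far. When a counterexample raises $k$, close the frame for the new value. If this adds a pair, discard the counterexample and return to Step (2). Otherwise the hypothesis is unchanged, and we process the counterexample as before. Every counterexample still enlarges the frame, so at most $r$ equivalence queries are asked.

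At all times $|\Sigma|^k\le\max\{|\Sigma|,\sqrt{\log m}\}$, and $\sqrt{\log m}\le\log m/\kappa(m)$. This bounds the cost of closing. Recomputing the maintained products when $k$ rises costs $O(|\Sigma|^kr^3)$, and these costs form a geometric series.

The passes cost $O(r\log m'/\kappa(m'))$ queries and $O(r^2m'/\kappa(m'))$ time per added pair. Finally, $\log m'/\kappa(m')$ is nondecreasing in $m'$, and $m'/\log m'=O(m/\log m)$ for $2\le m'\le m$. □

3.1. FUNCTIONS ON STRINGS OF FIXED LENGTH. Let $f:\Sigma^n\to\mathcal K$ with $n\ge1$, extended by zero to other lengths. Put
$$r_d=\operatorname{rank}F(\Sigma^d,\Sigma^{n-d}),\qquad w=\max_{0\le d\le n}r_d.$$
We call $w$ the *width* of $f$. These blocks contain all nonzero entries of $F$ and share no rows or columns, so $r=\sum_dr_d$. We first solve a search problem about matrices, and then reduce learning to it.

3.1.1. *Finding Faults in a Chain.* We are given matrices $M_1,\dots,M_n$, where $M_d$ has size $\ell_{d-1}\times\ell_d$ and every $\ell_d\le w$. There are unknown column vectors $c_d\in\mathcal K^{\ell_d}$ for $0\le d\le n$. A *probe* $(d,x)$ reveals $c_d[x]$. For $i\le j$, let
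$$M_{i,j}=M_{i+1}\cdots M_j,\qquad \rho(i,j)=\operatorname{rank}M_{i,j},$$
where $M_{i,i}$ is the identity. A pair $(s,t)$ with $s<t$ is *inconsistent* if $c_s\ne M_{s,t}c_t$. An index $d$ is a *fault* if $(d-1,d)$ is inconsistent. Given that $(0,n)$ is inconsistent, we wish to find faults.

We use two properties of ranks:
$$\rho(a',b')\ge\rho(a,b)\qquad(a\le a'\le b'\le b), \tag{3}$$
$$\rho(a',p)-\rho(a,p)\ge\rho(a',i)-\rho(a,i)\qquad(a\le a'\le p\le i). \tag{4}$$
The first holds because a product has rank at most that of each factor. The second is the Frobenius inequality $\operatorname{rank}(UV)+\operatorname{rank}(VW)\le\operatorname{rank}(V)+\operatorname{rank}(UVW)$, with $U=M_{a,a'}$, $V=M_{a',p}$ and $W=M_{p,i}$.

The following procedure, SPLIT, receives an inconsistent pair $(s,t)$.

1. Probe all of $c_s$ and $c_t$. For $s\le j\le t$, define $e_j=c_j-M_{j,t}c_t$, so that a probe $(j,x)$ reveals $e_j[x]$. Set $a\leftarrow s+1$, $b\leftarrow t-1$ and $B\leftarrow\emptyset$.

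2. While $a\le b$, do the following.

   (a) Make probes of the form $(a,x)$ and add them to $B$, chosen so that the rows $[M_{q,b}]_x$, for $(q,x)\in B$, become a basis of the row space of $M_{a,b}$.

   (b) Give each $p\in[a,b]$ the weight $2^{-\rho(a,p)}$. Choose $\mu\in[a,b]$ such that each of $[a,\mu]$ and $[\mu,b]$ carries at least half of the total weight.

   (c) Let $i$ be the least index in $[\mu,b]$ with $\rho(a,i)=\rho(a,b)$. Let $j$ be the greatest index in $[a,i]$ with $\rho(j,i)=\rho(a,b)$.

   (d) Compute the unique $\eta$ in the column space of $M_{j,i}$ such that $(M_{q,j}\eta)[x]=e_q[x]$ for all $(q,x)\in B$.

   (e) If $\eta\ne0$, probe one coordinate of $e_j$ at which $\eta$ is nonzero. If such a probe is made and reveals a nonzero entry of $e_j$, set $a\leftarrow j+1$. In all other cases, set $b\leftarrow i-1$.

3. Probe all of $e_{a-1}$ and $e_a$. If $a$ is a fault, return it. Otherwise, find an earlier probe $(q,x)$ of this call with $q<a$ and $e_q[x]\ne(M_{q,a}e_a)[x]$. Return the pairs $(q,a)$ and $(a,t)$.

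Note that $e_s\ne0$, that $e_t=0$, and that $e_j-M_{j,i}e_i=c_j-M_{j,i}c_i$ for $j\le i$. Inconsistency can therefore be tested on the vectors $e_j$. The next three claims show that SPLIT is well defined, correct and economical.

CLAIM 3.5. *Steps (2a)–(2d) can always be carried out.*

PROOF. At the start of an iteration, every $(q,x)\in B$ has $q\le a$, since $a$ never decreases. The rows $[M_{q,b}]_x=[M_{q,a}]_xM_{a,b}$ therefore lie in the row space of $M_{a,b}$. They are also independent. Indeed, if $b'\ge b$ was the right end in the previous iteration, then multiplying them by $M_{b,b'}$ gives the basis of that iteration. So they can be completed to a basis by rows of $M_{a,b}$, and afterwards $|B|=\rho(a,b)$.

In Step (2b), take the least $\mu$ for which $[a,\mu]$ has at least half of the weight. In Step (2c), $b$ is a candidate for $i$, and $a$ is a candidate for $j$.

For Step (2d), let $R$ be the matrix with rows $[M_{q,j}]_x$, for $(q,x)\in B$. The matrix $RM_{j,i}M_{i,b}$ has $|B|$ independent rows, so $RM_{j,i}$ has rank $|B|$. The column space of $M_{j,i}$ has dimension $\rho(j,i)=|B|$. Hence $R$ maps this space bijectively onto $\mathcal K^{|B|}$, and $\eta$ exists and is unique. (If $B$ is empty, then $\eta=0$.) □

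CLAIM 3.6. *SPLIT returns either a fault in $\{s+1,\dots,t\}$, or two inconsistent pairs $(q,a)$ and $(a,t)$ with $s\le q<a<t$.*

PROOF. Say that $\xi\in\mathcal K^{\ell_i}$ *explains* an index $i$ if $e_q[x]=(M_{q,i}\xi)[x]$ for every probe $(q,x)$ with $q\le i$ made so far in this call. Call $i$ *refuted* if no vector explains it. A refuted index stays refuted when more probes are made. We prove the invariant
$$e_{a-1}\ne0\qquad\text{and}\qquad b+1\text{ is refuted}. \tag{5}$$

Initially $e_{a-1}=e_s\ne0$. A vector explaining $t$ would equal $e_t=0$, which would force $e_s=0$. So $t=b+1$ is refuted.

If Step (2e) sets $a\leftarrow j+1$, it has seen that $e_j\ne0$, and (5) is preserved. Suppose instead that it sets $b\leftarrow i-1$, and that some $\xi$ explains $i$ after this step. The vector $M_{j,i}\xi$ satisfies the equations of Step (2d), so it equals $\eta$. If $\eta=0$, then $e_s=M_{s,j}\eta=0$, a contradiction. If $\eta\ne0$, the probe $(j,x)$ of Step (2e) found $e_j[x]=0$, while $(M_{j,i}\xi)[x]=\eta[x]\ne0$. This is again a contradiction. Thus $i$ is refuted, and (5) holds.

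Since $a\le j\le i\le b$, each iteration shortens $[a,b]$, and the loop ends with $a=b+1$. Suppose that $a$ is not a fault. Then $M_ae_a=e_{a-1}\ne0$, so $e_a\ne0$. As $e_t=0$, we get $a<t$, and $(a,t)$ is inconsistent.

Also, $a$ is refuted, so $e_a$ does not explain it. Some probe $(q,x)$ with $q\le a$ therefore has $e_q[x]\ne(M_{q,a}e_a)[x]$. This is impossible for $q=a$. Hence $q<a$, and $(q,a)$ is inconsistent. □

CLAIM 3.7. *SPLIT makes at most $1+5w+3\log n$ iterations and at most $11w+3\log n$ probes.*

PROOF. For $a\le b$, define
$$\Phi=2^{-\rho(a,b)}\sum_{p=a}^{b}2^{-\rho(a,p)}.$$
Then $4^{-w}\le\Phi\le n$. By (3), shrinking the interval increases neither the leading factor nor the weight of any remaining index. We show that every iteration that leaves the interval nonempty multiplies $\Phi$ by at most $3/4$.

*Case 1: $b\leftarrow i-1$.* If $i=\mu$, then all of $[\mu,b]$ is removed, and the sum at least halves. If $i>\mu$, then the minimality of $i$ gives $\rho(a,i-1)>\rho(a,b)$, and the leading factor at least halves.

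*Case 2: $a\leftarrow j+1$.* If $j\ge\mu$, then all of $[a,\mu]$ is removed, and the sum at least halves. If $j<\mu$, then $j+1\le i$, and the maximality of $j$ gives
$$\rho(j+1,i)>\rho(a,b)=\rho(a,i).$$
By (4), $\rho(j+1,p)\ge\rho(a,p)+1$ for all $p\in[j+1,\mu]$. Every index of $[a,\mu]$ is thus removed or loses at least half of its weight. The sum falls by at least a quarter.

It follows that the number of iterations is at most
$$1+\log_{4/3}(4^wn)\le1+5w+3\log n.$$
Step (2e) makes at most one probe per iteration. The set $B$ only grows and has at most $w$ elements, so Step (2a) makes at most $w$ probes in the entire call. Steps (1) and (3) make at most $2w$ probes each. □

LEMMA 3.8. *If $(0,n)$ is inconsistent, then one can find $g$ distinct faults, for some $g\ge1$, with $2g-1$ calls to SPLIT. These calls make at most $2g(11w+3\log n)$ probes.*

PROOF. Apply SPLIT to $(0,n)$, and recursively to both pairs whenever it returns pairs. Associate with $(s,t)$ the set $\{s+1,\dots,t\}$. By Claim 3.6, the sets of the two returned pairs are nonempty, disjoint, and contained in the set of the input pair.

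The recursion is therefore a finite tree in which each internal node has two children, and its leaves return distinct faults. Such a tree with $g$ leaves has $2g-1$ nodes. Claim 3.7 bounds the cost of each. □

3.1.2. *The Learner.* For each $0\le d\le n$, we keep a frame $(X_d,Y_d)$ with $X_d\subseteq\Sigma^d$ and $Y_d\subseteq\Sigma^{n-d}$. Its size $\ell_d$ is at most $r_d$. We write $H_d$ and $S_d$ for its matrix $H$ and its function $S$.

1. Obtain $z$ with $f(z)\ne0$ by an equivalence query on the zero function. For every $d$, set $X_d=\{z_1\cdots z_d\}$ and $Y_d=\{z_{d+1}\cdots z_n\}$.

2. For $1\le d\le n$, let $A_{d,\sigma}=F(X_{d-1}\sigma,Y_d)H_d^{-1}$. Ask an equivalence query on
$$h(z)=A_{1,z_1}\cdots A_{n,z_n}F(X_n,\epsilon),$$
and halt on YES. This hypothesis is a layered automaton with $\sum_d\ell_d$ states.

3. Given a counterexample $z$, apply Lemma 3.8 to
$$M_d=A_{d,z_d},\qquad c_d=F(X_d,\,z_{d+1}\cdots z_n).$$
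Each probe is one membership query. The frames stay fixed during the search.

4. For each fault $d$ found, choose $x\in X_{d-1}$ with $c_{d-1}[x]\ne(M_dc_d)[x]$, and add the pair $(xz_d,\ z_{d+1}\cdots z_n)$ to frame $d$. Go to Step (2).

THEOREM 3.9. *Let $f:\Sigma^n\to\mathcal K$ have Hankel rank $r$ and width $w$. The algorithm learns $f$ with at most $r-n+1$ equivalence queries and at most*
$$(|\Sigma|+23)\,rw+6r\log n$$
*membership queries. It runs in time $O(rw^3(|\Sigma|+nw+n\log n))$ and need not know $r$ or $w$.*

PROOF. Since $X_0=\{\epsilon\}$, in Step (3) we have $c_0=f(z)$ and $M_{0,n}c_n=h(z)$. So $(0,n)$ is inconsistent, and Lemma 3.8 applies.

For $x\in X_{d-1}$, the definitions give
$$c_{d-1}[x]-(M_dc_d)[x]=S_d(xz_d,\ z_{d+1}\cdots z_n).$$
By Lemma 2.2, each pair chosen in Step (4) extends its frame. The function $S_d$ depends only on frame $d$, and distinct faults belong to distinct frames. The extensions therefore do not interfere with one another, and $g$ faults yield $g$ new states.

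The total size of the frames starts at $n+1$ and never exceeds $r$. Hence at most $r-n-1$ faults are found in the whole run. Each counterexample in Step (2) yields at least one, so the algorithm receives YES after at most $r-n+1$ equivalence queries.

By Lemma 3.8, the searches ask at most $2r(11w+3\log n)$ membership queries. The matrices $H_d$ and $F(X_{d-1}\sigma,Y_d)$ require at most
$$\sum_{d=0}^nr_d^2+|\Sigma|\sum_{d=1}^nr_{d-1}r_d\le(|\Sigma|+1)rw$$
more. Adding the two counts gives the stated bound.

An iteration of SPLIT needs $O(n)$ products, rank computations and linear systems of dimension at most $w$. So do its Steps (1) and (3). By Claim 3.7, a call takes time $O(nw^3(w+\log n))$, and there are fewer than $2r$ calls. Extending frame $d$ changes only the matrices $A_{d,\sigma}$ and $A_{d+1,\sigma}$, which are recomputed in time $O(|\Sigma|w^3)$. □

For a fixed alphabet, Theorem 3.9 improves the membership query bound of Beimel et al. [2000, Corollary 3.4] by a factor of order $\min\{w,\log n\}$. Our time bound is a larger polynomial than theirs.

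The proof uses the fixed length in one essential place: distinct faults give distinct states. On $\Sigma^*$, one missing state may cause many faults in the same counterexample. We leave open whether $O(|\Sigma|r^2+r\log m)$ membership queries suffice there.

## 4. *Positive Results*

Theorem 3.9 applies to any class with a known bound on the width. Beimel et al. [2000, Theorem 4.1] prove that
$$f(z)=\sum_{i=1}^t\prod_{j=1}^np_{i,j}(z_j)$$
has width at most $t$, for arbitrary functions $p_{i,j}:\Sigma\to\mathcal K$. Since $r\le(n+1)w$, we obtain the following.

COROLLARY 4.1. *Sums of $t$ products of univariate functions are learnable in polynomial time with $O(nt)$ equivalence queries and $O(|\Sigma|nt^2+nt\log n)$ membership queries.*

A conjunction of literals is such a product. An exclusive-OR of terms is their sum over $\mathrm{GF}(2)$, and so is a disjunction of pairwise disjoint terms. The paths of a decision tree are pairwise disjoint terms.

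COROLLARY 4.2. *Exclusive-ORs of $t$ terms, disjoint DNF formulas with $t$ terms, and decision trees with $t$ leaves, over $n$ Boolean variables, are learnable in polynomial time with $O(nt)$ equivalence queries and $O(nt(t+\log n))$ membership queries.*

The corresponding bound of Beimel et al. [2000] is $O(nt^2\log n)$ membership queries.

## 5. *Negative Results*

We now show that the leading term of Theorem 3.9 cannot be reduced when both kinds of queries are counted. Lower bounds of this kind appear in Bisht et al. [2006] and Marušić and Worrell [2015]. We include a short proof for the parameters needed here.

THEOREM 5.1. *Let $w\ge2$ and $n\ge4\lceil\log_{|\Sigma|}w\rceil$. Over any field, a deterministic learner for the functions on $\Sigma^n$ of width at most $w$ asks $\Omega(|\Sigma|nw^2)$ queries in the worst case. This holds even with arbitrary hypotheses and unlimited time.*

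PROOF. Put $q=\lfloor w/2\rfloor$ and $L=\lceil\log_{|\Sigma|}w\rceil$. Fix a letter $0\in\Sigma$ and a set $D\subseteq\Sigma^L$ of $q$ strings. Let $T$ consist of the strings $xuy$ of length $n$ in which $x,y\in D$ and $u$ has exactly one letter other than $0$. Then
$$|T|=(|\Sigma|-1)(n-2L)q^2=\Omega(|\Sigma|nw^2).$$

Every function that vanishes outside $T$ has width at most $w$. To see this, consider $F(\Sigma^d,\Sigma^{n-d})$. If $d\le L$, it has at most $q$ nonzero rows. If $d\ge n-L$, it has at most $q$ nonzero columns. Otherwise, each nonzero entry lies in a row indexed by $D0^{d-L}$ or in a column indexed by $0^{n-L-d}D$, so the rank is at most $2q$.

The adversary answers zero outside $T$ and assigns values on $T$ only when needed. A membership query on an unassigned string of $T$ assigns it zero. On an equivalence query $h$, the adversary picks an unassigned $z\in T$, assigns it a value in $\{0,1\}$ different from $h(z)$, and returns $z$.

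Each query assigns at most one value. After fewer than $|T|$ queries, at least two functions in the class are consistent with all the answers. □

Combining this with Theorem 3.9 and $r\le(n+1)w$ gives a tight bound.

COROLLARY 5.2. *Let $w\ge2$ and $4\lceil\log_{|\Sigma|}w\rceil\le n\le2^{|\Sigma|w}$. Over any field, the deterministic query complexity of learning functions on $\Sigma^n$ of width at most $w$ is $\Theta(|\Sigma|nw^2)$. It is attained in polynomial time with $O(nw)$ equivalence queries.*
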